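# Complexity of Lexicographic Default Logic with Partially Ordered Priorities

Claude

*Autonomous unpublished manuscript*

## Abstract

In Rintanen's prioritized default logic, a partial order on the defaults selects the extensions that are lexicographically best under some completion of the order. Propositional cautious reasoning in this logic was known to be $\Delta_3^p$-hard and in $\Pi_3^p$, and its exact complexity was left open. We show that it is $\Pi_3^p$-complete, even for normal theories whose priority relation is a single pair. We then determine the complexity for every infinite class of finite priority orders that is closed under induced suborders. The problem is $\Pi_3^p$-complete if the class includes one of four explicit families. Otherwise it is $\Delta_3^p$-complete or complete for a level of the Boolean hierarchy over $\Sigma_2^p$, which we specify. Finally, we show that the 31 syntactic classes that Rintanen proved NP-hard are $\Delta_2^p$-complete with total priorities and $\Pi_2^p$-complete with arbitrary priorities.

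## 1. Introduction

Default logic (Reiter, 1980) formalizes rules that admit exceptions. When such rules conflict, a theory has several extensions, and priorities are a common means of choosing among them. Brewka (1994) and Baader and Hollunder (1995) let the priorities steer the construction of an extension. Rintanen (1998b) compares finished extensions lexicographically, according to the defaults they apply.

Rintanen (1998a) analyzed the complexity of these three logics. The first two are $\Pi_2^p$-complete, like Reiter's logic (Gottlob, 1992). The lexicographic logic is $\Delta_3^p$-complete when the priorities are a total order. For partial orders he proved membership in $\Pi_3^p$, and left open whether the problem is $\Pi_3^p$-hard or in $\Delta_3^p$. We know of no later work that closes this gap. The question matters because priority information is usually incomplete, and the answer tells whether reasoning with it can be reduced efficiently to reasoning with total orders.

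We first prove $\Pi_3^p$-completeness. Very little is needed for hardness: all defaults are normal, only one has a prerequisite, and only two are comparable. Thus a single priority statement raises the complexity of Reiter's logic by a full level, and takes it beyond that of total orders unless the polynomial hierarchy collapses.

The number of priority statements therefore does not explain the complexity. We identify a polynomial time computable parameter that does, the *slack* $\nu$ of the order. Every order of slack $\nu$ can encode every $\forall\exists\forall$ formula with fewer than $\nu$ variables in its two outer blocks. Conversely, reasoning takes $4^\nu$ times a polynomial number of steps with a $\Sigma_2^p$ oracle. These bounds lead to our main result, Theorem 5.2, which gives a completeness result for every infinite class of finite orders closed under induced suborders. Gottlob's result for empty priorities and Rintanen's for total priorities appear as two cases of this classification.

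We finish with the syntactic classes of Kautz and Selman (1991) and Stillman (1990), where we replace Rintanen's NP-hardness results by completeness results.

## 2. Preliminaries on Computational Complexity

We use the classes $\Sigma_k^p$, $\Pi_k^p$ and $\Delta_k^p$ of the polynomial hierarchy. Hardness refers to polynomial time many-one reductions. Deciding the truth of quantified Boolean formulae is $\Sigma_2^p$-complete for the form $\exists Y\forall Z\,\psi$, $\Pi_3^p$-complete for $\forall X\exists Y\forall Z\,\psi$, and $\Pi_2^p$-complete for $\forall X\exists Y\,\psi$ with $\psi$ a set of clauses (Wrathall, 1976). Given a satisfiable set of clauses over $x_1,\dots,x_n$, it is $\Delta_2^p$-hard to decide whether $x_n$ is true in its lexicographically greatest model (Krentel, 1988). We identify a truth assignment with the set of literals it makes true.

A language $L$ belongs to $\mathrm{BH}_m(\Sigma_2^p)$, the $m$th level of the *Boolean hierarchy* over $\Sigma_2^p$, if there are $\Sigma_2^p$ languages $L_1\supseteq\dots\supseteq L_m$ such that $w\in L$ exactly when $w$ belongs to an odd number of them (cf. Köbler, Schöning, & Wagner, 1987). The class of complements is $\text{co-BH}_m(\Sigma_2^p)$. We have $\text{co-BH}_1(\Sigma_2^p)=\Pi_2^p$, and all these levels lie within $\Delta_3^p$.

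When a problem is restricted to a class of instances, an algorithm need not check that its input belongs to the class.

## 3. Preliminaries on Default Logic

All theories are finite and propositional. A *default theory* $\Delta=\langle D,W\rangle$ has a set $W$ of formulae and a set $D$ of defaults $\alpha{:}\beta_1,\dots,\beta_n/\gamma$, with prerequisite $\alpha$, justifications $\beta_i$ and conclusion $\gamma$. A default $\alpha{:}\gamma/\gamma$ is *normal*. A default with prerequisite $\top$ is *prerequisite-free*, and we omit the $\top$.

For a set $E$ of formulae, let $\Gamma(E)$ be the least deductively closed superset of $W$ that contains the conclusion of a default whenever it contains the prerequisite and $E$ contains no negation of a justification. Then $E$ is an *extension* if $\Gamma(E)=E$. A default is *applied* in $E$ if $\alpha\in E$ and no $\neg\beta_i$ is in $E$. Let $GD(E)$ be the set of defaults applied in $E$, and put
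$$\mathcal G=\{GD(E)\mid E\text{ is an extension of }\Delta\}.$$

We use three standard facts.

- **(F1)** An extension $E$ is the deductive closure of $W$ and the conclusions of $GD(E)$, and no extension properly includes another (Reiter, 1980, Theorems 2.4 and 2.5). Hence the sets $GD(E)$ of distinct extensions are incomparable under inclusion.
- **(F2)** Given $G\subseteq D$ and $\phi$, polynomially many classical entailment tests decide whether $G\in\mathcal G$ and whether the corresponding extension contains $\phi$ (see Rintanen, 1998a, Lemma 5.5).
- **(F3)** Let $\Delta$ be normal and $W$ consistent. Starting from $W$, repeatedly add the conclusion of an unused default whose prerequisite follows from, and whose conclusion is consistent with, the current set. Stop when this is impossible. The extensions are exactly the closures of the possible results, and the defaults used are the applied ones. This follows from Reiter's (1980) Theorem 2.1.

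An *order* is a strict partial order on a finite set. If $d\,\mathcal P\,e$, we say that $d$ *precedes* $e$, meaning that $d$ has the higher priority. A *completion* of $\mathcal P$ is a total order that includes $\mathcal P$, viewed as a sequence. For a sequence $\pi$ of distinct elements, a set $G'$ *beats* a set $G$ *on* $\pi$ if some member of $\pi$ lies in exactly one of the two sets and the first such member lies in $G'$.

**Definition 3.1 (Rintanen, 1998a, 1998b)** *Let $\mathcal P$ be an order on $D$. An extension $E$ is* preferred *if there is a completion of $\mathcal P$ on which no member of $\mathcal G$ beats $GD(E)$. We write $\Delta\models^L_{\mathcal P}\phi$ if $\phi$ belongs to every preferred extension.*

**Theorem 3.2 (Rintanen, 1998a, Theorem 5.9, Lemma 5.12, Corollary 5.16)** *Testing $\Delta\models^L_{\mathcal P}\phi$ is in $\Pi_3^p$. For total orders it is $\Delta_3^p$-complete. Hardness holds for normal theories with $W=\emptyset$, with a variable $\phi$ such that every extension contains exactly one of $\phi$ and $\neg\phi$.*

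## 4. Complexity in the General Case

### 4.1 The Slack of an Order

A *matching* in an ordered set is a collection of disjoint pairs, each consisting of two incomparable elements. The elements missed by a maximum matching form a chain.

**Definition 4.1** *For an order $\mathcal P$, let $R$ be the set of elements that precede some element. For $t\in R$ let*
$$U_t=\{d\mid d\ne t\text{ and not }t\,\mathcal P\,d\},\qquad V_t=U_t\cup\{t\}.$$
*The* slack *$\nu(\mathcal P)$ is the largest number of pairs in a matching within one of the sets $U_t$. It is $0$ if $R=\emptyset$.*

By transitivity, $U_t$ and $V_t$ are closed under predecessors. Maximum matchings, and hence the slack, can be computed in polynomial time (Edmonds, 1965).

**Example 4.2** Empty relations and total orders have slack 0. Table 1 defines four families of unbounded slack.

| order ($n\ge2$) | description | slack |
|---|---|---|
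| $\mathrm{Pair}_n$ | one comparable pair, and $n$ elements comparable to nothing | $\lfloor n/2\rfloor$ |
| $\mathrm{Sink}_n$ | $n$ incomparable elements, all preceding one further element | $\lfloor (n-1)/2\rfloor$ |
| $\mathrm{Tower}_n$ | $n$ levels of two incomparable elements, each level preceding all later levels | $n-2$ |
| $\mathrm{Twin}_n$ | two chains of $n$ elements, with no comparabilities between them | $n-2$ |

Table 1: Four families of orders

The next lemma comes from two-processor scheduling. We include its proof for convenience.

**Lemma 4.3 (Fujii, Kasami, & Ninomiya, 1969)** *From an order and a matching of $m$ pairs, one can compute in polynomial time a completion and a matching of $m$ pairs such that each pair is consecutive in the completion.*

*Proof:* Call an element a *source* if nothing precedes it. If a source is unmatched, list it first and recurse on the rest. If two sources are matched to each other, list them first and recurse.

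Otherwise every source is matched to a non-source. Choose a source $u$ whose partner $u'$ is not preceded by the partner of any source. Some source $v$ precedes $u'$, and $v\neq u$. Let $v'$ be its partner. By the choice of $u$, $v'$ does not precede $u'$. Nor does $u'$ precede $v'$, since then $v$ would precede $v'$. Replace the two pairs by $\{u,v\}$ and $\{u',v'\}$, which leads to the second case. □

### 4.2 The Lower Bound

In the reduction, each assignment to the universal variables gives a candidate counterexample to the query. A successful existential response gives an extension that applies all defaults of the candidate but one, and applies a higher priority default in its place. One priority statement then eliminates the candidate under every completion.

**Theorem 4.4** *Let $\Phi=\forall X\exists Y\forall Z\,\psi$, and let $\mathcal P$ be any order with $\nu(\mathcal P)>|X|+|Y|$. In polynomial time one can identify the elements of $\mathcal P$ with distinct normal defaults, all but one prerequisite-free, so that the resulting set $D$ and a variable $s$ satisfy*
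$$\langle D,\emptyset\rangle\models^L_{\mathcal P}\neg s\quad\text{if and only if}\quad\Phi\text{ is true.}$$

*Proof:* Choose $t\in R$ that attains the slack, and choose $b$ with $t\,\mathcal P\,b$. Arrange $U_t$ as in Lemma 4.3, append $t$, and append the remaining elements consistently with $\mathcal P$. This gives a completion $T$ in which at least $|X|+|Y|+1$ disjoint pairs of consecutive incomparable elements come before $t$.

Let $s$ and $g$ be new variables, and assign defaults as follows.

- The first $|X|$ pairs become $d_x={:}x/x$ and $d_{\neg x}={:}\neg x/\neg x$, one pair for each $x\in X$.
- One element of the next pair becomes $a=(s\vee\psi){:}g/g$.
- The following $|Y|$ pairs become the defaults $e_l={:}(\neg s\wedge l)/(\neg s\wedge l)$, for the literals $l$ over $Y$.
- The element $t$ becomes ${:}\neg s/\neg s$, and $b$ becomes ${:}s/s$.
- Every other element becomes ${:}p/p$ with its own new variable $p$.

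Defaults of the last kind are applied in every extension. They affect no comparison, so we leave them out of the notation.

We determine the extensions by (F3). Each contains an assignment $\sigma$ to $X$. If $b$ is applied, then $t$ and all $e_l$ are blocked, and $a$ is applied. This gives an extension $B_\sigma$ that contains $s$, with
$$GD(B_\sigma)=\{d_l\mid l\in\sigma\}\cup\{a,b\}.$$
If $b$ is not applied, the extension contains $\neg s$ and an assignment $\tau$ to $Y$. This gives an extension $E_{\sigma\tau}$. It applies $t$, the $d_l$ with $l\in\sigma$, and the $e_l$ with $l\in\tau$. It applies $a$ exactly when $\sigma\cup\tau\models\psi$, that is, when $\forall Z\,\psi$ holds under $\sigma\cup\tau$. All $B_\sigma$ and all $E_{\sigma\tau}$ occur. Thus $\neg s$ is a consequence exactly when no $B_\sigma$ is preferred.

Suppose that $\Phi$ is true. Given $\sigma$, choose $\tau$ with $\sigma\cup\tau\models\psi$. The only default applied in $B_\sigma$ and not in $E_{\sigma\tau}$ is $b$. The default $t$ is applied in $E_{\sigma\tau}$ and not in $B_\sigma$, and it comes before $b$ in every completion. So $GD(E_{\sigma\tau})$ beats $GD(B_\sigma)$ on every completion, and $B_\sigma$ is not preferred.

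Suppose that $\Phi$ is false. Choose $\sigma$ such that no $E_{\sigma\tau}$ applies $a$. In each of the first $|X|$ pairs of $T$, put first the default $d_l$ with $l\in\sigma$. Exchanging consecutive incomparable elements preserves being a completion. Compare $B_\sigma$ with any other extension on this completion. If their assignments to $X$ differ, the first difference is a default $d_l$ with $l\in\sigma$. Otherwise the first difference is $a$. In both cases that default is applied in $B_\sigma$, so $B_\sigma$ is preferred. □

**Corollary 4.5** *Testing $\Delta\models^L_{\mathcal P}\phi$ is $\Pi_3^p$-complete. Hardness holds when $\mathcal P$ consists of one pair, $W=\emptyset$, $\phi$ is a literal, all defaults are normal, and only one has a prerequisite.*

*Proof:* Apply Theorem 4.4 to $\mathrm{Pair}_n$ with $n=2(|X|+|Y|+1)$. Membership is in Theorem 3.2. □

Neither the pair nor the prerequisite can be dropped unless the polynomial hierarchy collapses. If $\mathcal P=\emptyset$, all extensions are preferred, by Lemma 4.6 below. If all defaults are prerequisite-free and normal, one can guess a completion and compute its best extension greedily with an NP oracle. In both cases the problem is in $\Pi_2^p$.

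### 4.3 The Upper Bound

Only an initial part of a completion matters. An *opening* is the shortest prefix of a completion that contains all of $R$. If $R\neq\emptyset$, an opening ends with some $t\in R$ and lies within $V_t$.

**Lemma 4.6** *An extension $E$ is preferred if and only if there is an opening on which no member of $\mathcal G$ beats $GD(E)$.*

*Proof:* A set that is unbeaten on a completion is unbeaten on its prefixes. Conversely, let $G=GD(E)$ be unbeaten on an opening $\pi$. The elements outside $\pi$ precede nothing, so appending them in any order gives a completion. Append the members of $G$ first.

Let $G'\in\mathcal G\setminus\{G\}$. If $G'$ differs from $G$ on $\pi$, the first difference lies in $G$ by assumption. Otherwise it lies in $G$ because $G\not\subseteq G'$ by (F1). □

For each $t\in R$, fix a maximum matching in $U_t$, and let $F_t$ consist of $t$ and the matched elements. Then $|F_t|\le2\nu(\mathcal P)+1$, and $V_t\setminus F_t$ is a chain. The procedure in Figure 1 tries each possibility $J$ for the applied defaults in $F_t$, and builds an opening greedily. It asks two kinds of questions, both in $\Sigma_2^p$ by (F2):

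- possible$(I,S,d)$: is there $G\in\mathcal G$ with $G\cap I=S$ and $d\in G$?
- refute$(I,S)$: is there an extension $E$ with $GD(E)\cap I=S$ and $\phi\notin E$?

```
PROCEDURE decide(D, W, P, φ)
  IF R = ∅ THEN RETURN not refute(∅, ∅);
  FOR EACH t ∈ R and J ⊆ F_t DO
    I := ∅;  S := ∅;
    WHILE some member of R is not in I DO
      A := {d ∈ V_t \ I | all predecessors of d are in I};
      IF some d ∈ A ∩ F_t satisfies (possible(I,S,d) iff d ∈ J)
        THEN select such a d
      ELSE IF A \ F_t ≠ ∅ THEN select its only member d
      ELSE skip to the next choice of t and J;
      IF possible(I,S,d) THEN S := S ∪ {d};
      I := I ∪ {d}
    END;
    IF refute(I,S) THEN RETURN false
  END;
  RETURN true
END
```

Figure 1: A decision procedure for orders of small slack

**Theorem 4.7** *For instances of size $N$, $\Delta\models^L_{\mathcal P}\phi$ can be tested deterministically in time $4^{\nu(\mathcal P)}N^{O(1)}$ with a $\Sigma_2^p$ oracle.*

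*Proof:* The set $A$ is an antichain and $V_t\setminus F_t$ is a chain, so $A\setminus F_t$ has at most one member. There are at most $2|D|\cdot4^{\nu(\mathcal P)}$ choices of $t$ and $J$, and each takes polynomial time. If $R=\emptyset$, correctness follows from Lemma 4.6 with the empty opening. Assume $R\ne\emptyset$.

Suppose that the procedure returns false. Let $E$ witness refute$(I,S)$, and put $G=GD(E)$. The selected defaults form an opening $\pi$. Suppose that $G'\in\mathcal G$ beats $G$ on $\pi$, with first difference $d$. Then $G'$ witnessed that $d$ was possible when it was selected. So $d\in S\subseteq G$, a contradiction. By Lemma 4.6, $E$ is a preferred extension without $\phi$.

Conversely, let $E$ be preferred with $\phi\notin E$, and let $G=GD(E)$ be unbeaten on an opening $\rho$. Consider the iteration in which $t$ is the last element of $\rho$ and $J=G\cap F_t$. We show that this iteration is not skipped and maintains $S=G\cap I$. It then ends with refute$(I,S)$ true.

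Assume that $S=G\cap I$ and $R\not\subseteq I$, and let $e$ be the first member of $\rho$ outside $I$. Then $e\in A$. Moreover,
$$\text{possible}(I,S,e)\quad\text{if and only if}\quad e\in G.\tag{1}$$
Indeed, if $e\in G$, then $G$ is a witness. If $e\notin G$, a witness would agree with $G$ on all members of $\rho$ before $e$, and would beat $G$ on $\rho$.

If the first selection rule applies, the selected default is possible exactly when it is in $J$, that is, in $G$. So the invariant is maintained. If the rule does not apply, (1) shows that $e\notin F_t$. The second rule then selects $e$, and (1) again maintains the invariant. □

In particular, the problem is in $\Delta_3^p$ for orders of slack $O(\log N)$.

## 5. Complexity for Restricted Classes of Priorities

### 5.1 Summary

A class $\mathcal K$ of orders is *hereditary* if it is closed under isomorphism and deletion of elements. It is *infinite* if it has arbitrarily large members. Let $\mathrm{LEX}(\mathcal K)$ be the problem of testing $\langle D,W\rangle\models^L_{\mathcal P}\phi$ when $(D,\mathcal P)\in\mathcal K$.

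The classification needs one more parameter. It measures how often a best choice can be displaced as further choices become available.

**Definition 5.1** *The* core *of $\mathcal P$ is $K=\bigcup_{t\in R}V_t$. For a family $\mathcal S$ of subsets of $K$, let $\mathrm{best}(\mathcal S)$ consist of those $S\in\mathcal S$ for which there is an opening on which no member of $\mathcal S$ beats $S$. A* ladder *of length $\ell$ is a sequence $\mathcal S_1\subseteq\dots\subseteq\mathcal S_\ell$ of nonempty such families with $\mathrm{best}(\mathcal S_i)\not\subseteq\mathrm{best}(\mathcal S_{i+1})$ for all $i<\ell$. The greatest length of a ladder is denoted by $\ell(\mathcal P)$.*

A ladder is strictly increasing, so $1\le\ell(\mathcal P)\le2^{|K|}$.

**Theorem 5.2** *Let $\mathcal K$ be an infinite hereditary class of orders.*

1. *If $\mathcal K$ includes one of the four families of Table 1, then $\mathrm{LEX}(\mathcal K)$ is $\Pi_3^p$-complete.*
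2. *If it includes none of them but contains all total orders, then $\mathrm{LEX}(\mathcal K)$ is $\Delta_3^p$-complete.*
3. *Otherwise $\ell(\mathcal P)$ is bounded on $\mathcal K$. Let $\ell$ be the largest value it takes on infinitely many non-isomorphic members. Then $\mathrm{LEX}(\mathcal K)$ is $\text{co-BH}_{2\ell-1}(\Sigma_2^p)$-complete.*

*The upper bounds hold for arbitrary default theories. The lower bounds hold for normal theories with $W=\emptyset$ and literal queries.*

**Example 5.3** Fix $k$, and consider the orders in which a chain of at most $k$ defaults precedes all other defaults, which are mutually incomparable. When there are other defaults, the chain is both the core and the only opening. Adding its subsets one at a time, in increasing lexicographic order, gives a ladder of the greatest possible length. So $\ell=2^k$, and the problem is $\text{co-BH}_{2^{k+1}-1}(\Sigma_2^p)$-complete. Infinitely many levels therefore occur in case 3. For $k=0$ we obtain the $\Pi_2^p$-completeness of Reiter's logic. □

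### 5.2 Classes of Unbounded Slack

**Lemma 5.4** *A hereditary class has unbounded slack if and only if it includes one of the four families of Table 1.*

*Proof:* Each family has unbounded slack. For the converse, fix $n\ge2$ and take a member of the class in which some $U_t$ has a sufficiently large matching. By Lemma 4.3, we may assume that its pairs $\{u_i,v_i\}$ are numbered so that no element of a later pair precedes an element of an earlier pair.

Color each pair of indices $i<j$ by which of
$$u_i\,\mathcal P\,u_j,\qquad v_i\,\mathcal P\,v_j,\qquad u_i\,\mathcal P\,v_j,\qquad v_i\,\mathcal P\,u_j$$
hold. By Ramsey's theorem the color is constant on some $2n$ indices, which we renumber $1,\dots,2n$.

If all four relations hold, we obtain $\mathrm{Tower}_n$. If the first two hold and the third fails, then $u_1,\dots,u_n$ and $v_{n+1},\dots,v_{2n}$ form $\mathrm{Twin}_n$. The case where the first two hold and the fourth fails is symmetric.

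In the remaining cases $U_t$ contains an antichain of size $2n$. Choose $b$ with $t\,\mathcal P\,b$. Neither $t$ nor $b$ belongs to $U_t$ or precedes a member of it. If $n$ members of the antichain precede $b$, they form $\mathrm{Sink}_n$ with $b$. Otherwise $n$ members do not precede $b$, and hence do not precede $t$. They form $\mathrm{Pair}_n$ with $t$ and $b$.

One of the four outcomes occurs for infinitely many $n$. By heredity the class includes that whole family. □

### 5.3 Classes of Bounded Slack

**Lemma 5.5** *Suppose that $\nu(\mathcal P)\le k$ and that all chains have at most $h$ elements. Then $|K|\le(2k+h+1)^2$. Every element outside $K$ precedes nothing and has exactly $R$ as its set of predecessors.*

*Proof:* The case $R=\emptyset$ is trivial. Otherwise $|V_t|\le2k+h+1$ for every $t\in R$, because $V_t\setminus F_t$ is a chain. If $t\in R$ precedes no member of $R$, then $R\subseteq V_t$. So $|R|\le2k+h+1$, which bounds $|K|$. An element outside $K$ lies in no $V_t$. It is therefore outside $R$ and is preceded by every member of $R$. □

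Call $(K,\mathcal P|_K,R)$, up to isomorphism, the *type* of $\mathcal P$. An order is determined by its type and the number of elements outside its core. The core is closed under predecessors and contains every opening. Hence the type determines the openings, the operator best, and $\ell(\mathcal P)$. Directly from the definition,
$$\text{if }S\in\mathcal S\subseteq\mathcal S'\text{ and }S\notin\mathrm{best}(\mathcal S),\text{ then }S\notin\mathrm{best}(\mathcal S').\tag{2}$$

A *state* is a pair $(\mathcal S,\mathcal B)$ with $\mathcal B\subseteq\mathcal S\subseteq2^K$. It is *refuting* if $\mathrm{best}(\mathcal S)\cap\mathcal B\ne\emptyset$. States are ordered by componentwise inclusion. A chain $q_1\le\dots\le q_j$ of states is *alternating* if $q_i$ is refuting exactly for odd $i$.

The *trace* of an extension $E$ is $GD(E)\cap K$. The *state $q^*$ of an instance* has the traces of all extensions as its first component, and the traces of the extensions without $\phi$ as its second. By Lemma 4.6,
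$$\Delta\not\models^L_{\mathcal P}\phi\quad\text{if and only if}\quad q^*\text{ is refuting.}\tag{3}$$

In the next two lemmas, $\mathcal K$ is an infinite hereditary class with bounded slack and bounded chain size. By Lemma 5.5 it has finitely many types, so the number $\ell$ of Theorem 5.2(3) is defined. Put $m=2\ell-1$.

**Lemma 5.6** *$\mathrm{LEX}(\mathcal K)$ is in $\text{co-BH}_m(\Sigma_2^p)$.*

*Proof:* Consider first the instances with $\ell(\mathcal P)\le\ell$. Put an instance into $L_j$ if there is an alternating chain $q_1\le\dots\le q_j$ with $q_j\le q^*$. These languages are decreasing. They are in $\Sigma_2^p$: the core has bounded size, so we can guess the chain and a witnessing extension for each member of each component of $q_j$, and verify the extensions by (F2).

Let $j$ be the greatest length of such a chain. If $j=0$, then $q^*$ is not refuting. If $j>0$, then $q^*$ is refuting exactly when $q_j$ is, since otherwise $q^*$ would prolong the chain. By (3), the query fails exactly when $j$ is odd.

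It remains to see that $j\le m$. Suppose that $q_1\le\dots\le q_{2\ell}$ is alternating, and write $q_i=(\mathcal S^i,\mathcal B^i)$. For odd $i$, take $S\in\mathrm{best}(\mathcal S^i)\cap\mathcal B^i$. Since $S\in\mathcal B^{i+1}$ and $q_{i+1}$ is not refuting, $S\notin\mathrm{best}(\mathcal S^{i+1})$. By (2), $S$ is not best in any later family. Hence
$$\mathcal S^1,\ \mathcal S^3,\ \dots,\ \mathcal S^{2\ell-1},\ \mathcal S^{2\ell}$$
is a ladder of length $\ell+1$, a contradiction.

By the choice of $\ell$, the instances with $\ell(\mathcal P)>\ell$ have boundedly many defaults. They can be recognized in polynomial time, and decided in $\Delta_2^p$ by testing all subsets of $D$ with (F2). Put such an instance into $L_1$ if its query fails, and into no other $L_j$. Now $L_1,\dots,L_m$ show that the complement of $\mathrm{LEX}(\mathcal K)$ is in $\mathrm{BH}_m(\Sigma_2^p)$. □

**Lemma 5.7** *$\mathrm{LEX}(\mathcal K)$ is $\text{co-BH}_m(\Sigma_2^p)$-hard, even for normal theories with $W=\emptyset$ and literal queries.*

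*Proof:* Some type with $\ell(\mathcal P)=\ell$ has arbitrarily large members in $\mathcal K$. Deleting elements outside the core preserves the type as long as one of them remains. So $\mathcal K$ contains the order of this type with any positive number of elements outside the core $K$.

Fix a ladder $\mathcal S_1,\dots,\mathcal S_\ell$ for this type. Choose $S_i\in\mathrm{best}(\mathcal S_i)$, with $S_i\notin\mathrm{best}(\mathcal S_{i+1})$ when $i<\ell$. Add $\emptyset$ to every $\mathcal S_i$. This preserves the properties of the $S_i$, by (2) and because $\emptyset$ beats no set. Define $q_1,\dots,q_m$ by
$$q_{2i-1}=(\mathcal S_i,\{S_1,\dots,S_i\}),\qquad q_{2i}=(\mathcal S_{i+1},\{S_1,\dots,S_i\}).$$
By (2) this chain is alternating. Write $q_j=(\mathcal S^j,\mathcal B^j)$. Also fix a set $X$ of variables and a map $\sigma\mapsto(j_\sigma,S_\sigma)$ from the assignments to $X$ onto the pairs $(j,S)$ with $1\le j\le m$ and $S\in\mathcal S^j$. None of these objects depends on the input.

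Let $L\in\mathrm{BH}_m(\Sigma_2^p)$ be given by $L_1\supseteq\dots\supseteq L_m$. From an input $w$, compute formulae $\psi_1,\dots,\psi_m$ over common disjoint sets $Y,Z$ of new variables, such that $w\in L_j$ exactly when $\exists Y\forall Z\,\psi_j$ is true. Put $\theta_\sigma=(\bigwedge\sigma)\wedge\psi_{j_\sigma}$ and
$$\alpha_k=\bigvee\{\theta_\sigma\mid k\in S_\sigma\}\quad(k\in K),\qquad\beta=\bigvee\{\theta_\sigma\mid S_\sigma\in\mathcal B^{j_\sigma}\},$$
where an empty disjunction is $\bot$. Take new variables $p_k$ and $f$. The core element $k$ becomes the default $\alpha_k{:}p_k/p_k$. Outside the core we place
$${:}f/f,\qquad\beta{:}\neg f/\neg f,\qquad{:}l/l\ \text{ for every literal }l\text{ over }X\cup Y.$$
Let $W=\emptyset$, and let the query be $f$.

By (F3), every extension contains assignments $\sigma$ to $X$ and $\tau$ to $Y$, and every such pair occurs. Given $\sigma$, each of the prerequisites $\alpha_k$ and $\beta$ is equivalent to $\psi_{j_\sigma}$ if it has $\theta_\sigma$ as a disjunct, and to $\bot$ otherwise. There are thus two cases.

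- If $\tau\not\models\psi_{j_\sigma}$, the only extension containing $\sigma\cup\tau$ has trace $\emptyset$ and contains $f$.
- If $\tau\models\psi_{j_\sigma}$, all extensions containing $\sigma\cup\tau$ have trace $S_\sigma$. One of them omits $f$ exactly when $S_\sigma\in\mathcal B^{j_\sigma}$.

Suppose that $w$ belongs to exactly $r$ of the languages $L_j$. The second case arises for some $\tau$ exactly when $j_\sigma\le r$. If $r=0$, every extension contains $f$. If $r\ge1$, then $q^*=q_r$, because the $q_j$ increase and $\emptyset\in\mathcal S^1$. By (3), the query fails exactly when $r$ is odd, that is, when $w\in L$. □

*Proof of Theorem 5.2:* In case 1, a member of the family with slack greater than $|X|+|Y|$ can be constructed in polynomial time. Theorem 4.4 gives hardness, and Theorem 3.2 gives membership.

In the other cases the slack is bounded, by Lemma 5.4. In case 2, Theorem 4.7 gives membership and Theorem 3.2 gives hardness. In case 3 some total order is missing from $\mathcal K$, so by heredity the chains have bounded size. Lemmas 5.5–5.7 then apply. □

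**Corollary 5.8** *In the three cases of Theorem 5.2, testing whether a formula belongs to some preferred extension is complete for $\Sigma_3^p$, $\Delta_3^p$ and $\mathrm{BH}_{2\ell-1}(\Sigma_2^p)$, respectively.*

*Proof:* The upper bounds, including Rintanen's, search for a preferred extension with $\phi\notin E$, and use only that this condition can be tested with an NP oracle. They work equally for the condition $\phi\in E$. In each reduction every extension contains exactly one of the query and its negation, so negating the query gives the lower bounds. □

## 6. Complexity in Syntactically Restricted Cases

### 6.1 Summary

Rintanen (1998a, Tables 4 and 6) studies 42 classes of theories with literal queries. They combine 14 forms of defaults with sets $W$ of Horn clauses, 2-literal clauses or literals. All these defaults are *disjunction-free*: they have the form $\alpha{:}\beta\wedge\gamma/\beta$, where $\alpha,\beta,\gamma$ are conjunctions of literals. With total priorities he proves 31 classes NP-hard and 11 tractable. With arbitrary priorities the lower bound he states is co-NP-hardness. Table 2 gives the exact complexity of the 31 classes.

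| classes, in Rintanen's numbering | total priorities | arbitrary priorities |
|---|---|---|
| 1–5 and 8–11; 6 and 7 with Horn or 2-literal clauses | **$\Delta_2^p$-complete** | **$\Pi_2^p$-complete** |
| 12–14; 6 and 7 with literals | in P (Rintanen, 1998a) | in co-NP |

Table 2: Complexity of $\models^L$ under syntactic restrictions

The co-NP bound follows by guessing a completion and running the polynomial time test. For the first row we use three basic classes.

- **(A)** Disjunction-free normal defaults, with $W=\emptyset$.
- **(B)** Defaults $p{:}q/q$ and $p{:}\neg q/\neg q$ for variables $p,q$, with $W$ consisting of Horn clauses of at most two literals.
- **(C)** Defaults ${:}q/q$, ${:}\neg q/\neg q$ and ${:}q\wedge\neg r/q$ for variables $q,r$, with $W=\emptyset$. The theory must be *ordered*, which here means that the edges $r\to q$ given by the third form create no cycle.

Class 5 includes (A). Classes 6 and 7 with Horn or 2-literal clauses include (B). Classes 1–4 and 8–11 include (C); where a prerequisite is syntactically required, use a new variable and put it in $W$.

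### 6.2 Intractable Classes

**Lemma 6.1** *For each of (A), (B) and (C), a set $\psi$ of clauses over variables $V$ can be translated in polynomial time into a theory of that class with the following properties. It has a default $d_l$ for each literal $l$ over $V$, a set $H$ of other defaults, and a variable $\hat x$ for each $x\in V$. Its extensions $E_\sigma$ correspond bijectively to the assignments $\sigma$ to $V$, and*

1. *$d_l$ is applied in $E_\sigma$ if and only if $l\in\sigma$;*
2. *$\hat x\in E_\sigma$ if and only if $x\in\sigma$;*
3. *$H\subseteq GD(E_\sigma)$ if and only if $\sigma\models\psi$.*

*Proof:* All auxiliary variables are new, and $c$ ranges over the clauses of $\psi$.

For (A), let $d_l$ be the prerequisite-free normal default with conclusion $l\wedge\bigwedge_{c\ni l}n_c$. Let $H=\{n_c{:}g_c/g_c\mid c\in\psi\}$ and $\hat x=x$.

For (B), use the same $H$, and let $d_l=p{:}q_l/q_l$, $\hat x=q_x$ and
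$$W=\{p\}\cup\{\neg q_x\vee\neg q_{\neg x}\mid x\in V\}\cup\{\neg q_l\vee n_c\mid l\in c\in\psi\}.$$

In both cases (F3) shows that an extension applies exactly one of $d_x,d_{\neg x}$ for each $x$, and that each such choice gives one extension. It contains $n_c$ exactly when the chosen assignment satisfies $c$. The three properties follow.

For (C) we extend the construction of Rintanen (1998a, Theorem 4.14) by one default. Let $d_l={:}l/l$, $\hat x=x$ and $H=\{{:}g\wedge\neg h/g\}$, and add
$$\frac{:x'\wedge\neg x}{x'}\ (x\in V),\qquad\frac{:n_c\wedge\neg x}{n_c}\ (\neg x\in c),\qquad\frac{:n_c\wedge\neg x'}{n_c}\ (x\in c),\qquad\frac{:h\wedge\neg n_c}{h}\ (c\in\psi).$$
The sequence of layers $x,x',n_c,h,g$ shows that the theory is ordered. Every extension is consistent and contains an assignment $\sigma$. No auxiliary variable occurs negatively in a conclusion, so ${:}q\wedge\neg r/q$ is applied exactly when $r$ is absent. Thus each $\sigma$ determines one extension, layer by layer. It contains $x'$ when $\neg x\in\sigma$, $n_c$ when $\sigma\models c$, $h$ when $\sigma\not\models\psi$, and $g$ when $\sigma\models\psi$, and in each case only then. □

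**Theorem 6.2** *Consider a class of disjunction-free theories in which each $W$ is a set of Horn clauses or a set of clauses with at most two literals. If the class includes (A), (B) or (C), then testing $\Delta\models^L_{\mathcal P}l$ for literals $l$ is $\Delta_2^p$-complete for total orders and $\Pi_2^p$-complete for arbitrary orders.*

*Proof:* The tests in (F2) reduce to satisfiability of $W$ together with literals, so they take polynomial time. The questions in Figure 1 are then in NP. Total orders have slack 0, which gives membership in $\Delta_2^p$. For arbitrary orders, the query is refuted by guessing a completion and an extension without $l$, and checking in co-NP that it is unbeaten. This gives membership in $\Pi_2^p$.

For $\Delta_2^p$-hardness, apply Lemma 6.1 to a satisfiable $\psi$ over $x_1,\dots,x_n$. Order the defaults totally, with $H$ first, then $d_{x_1},\dots,d_{x_n}$, and then the rest. The preferred extension applies all of $H$, so it is $E_\sigma$ for the lexicographically greatest model $\sigma$ of $\psi$. Take $\hat x_n$ as the query.

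For $\Pi_2^p$-hardness, start from $\forall X\exists Y\,\psi$. Add the literal $\neg u$ to every clause, where $u$ is new, and apply Lemma 6.1 with $V=X\cup Y\cup\{u\}$. The order begins with the incomparable pairs $\{d_x,d_{\neg x}\}$, $x\in X$, as successive levels. They precede a chain that lists $H$, then $d_u$, and then the rest.

The completions correspond to the assignments $\sigma$ to $X$, according to which member of each pair comes first. The best extension for such a completion agrees with $\sigma$. It applies all of $H$, because making $u$ false satisfies all clauses. It therefore applies $d_u$ exactly when $\sigma$ extends to a model of $\psi$. Hence $\hat u$ is in all preferred extensions exactly when $\forall X\exists Y\,\psi$ is true. □

## 7. Related Work on Prioritized Default Reasoning

The closest work is Rintanen's (1998a). His $\Pi_3^p$ upper bound and $\Delta_3^p$ lower bound are ingredients of Theorem 5.2, and Figure 1 extends his greedy procedure for total orders. Testing a universally quantified formula by making it a prerequisite is due to Gottlob (1992). Eiter and Gottlob (1995) showed that priorities can also lift abduction to the third level of the polynomial hierarchy. Wilson, George, and O'Sullivan (2015) construct lexicographic models greedily for a different problem, inference from explicitly given preference statements.

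Beyersdorff, Meier, Thomas, and Vollmer (2012) classify Reiter's logic by the connectives allowed in formulae, whereas Theorem 5.2 restricts the priorities. Delgrande, Schaub, Tompits, and Wang (2004) survey other treatments of preference.

Three of our tools come from other areas. Lemma 4.3 is due to Fujii, Kasami, and Ninomiya (1969). The coloring in Lemma 5.4 adapts the argument that a graph with a large matching has a large clique, induced biclique or induced matching (see Lozin, 2016; Choi, Furuya, Kim, & Park, 2018). Lemma 5.6 uses the mind-change technique for Boolean hierarchies (Köbler et al., 1987; Beigel, 1991).

## 8. Conclusions

Cautious reasoning in propositional lexicographic default logic is $\Pi_3^p$-complete, and one priority statement suffices for hardness. Unless the polynomial hierarchy collapses to $\Delta_3^p$, reasoning with partial priorities has no polynomial time reduction to reasoning with total priorities.

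For infinite hereditary classes of orders, the complexity is now determined exactly. Unbounded slack, which is witnessed by one of four families, gives $\Pi_3^p$. Bounded slack with unbounded chains gives $\Delta_3^p$. Every remaining class is complete for a level of the Boolean hierarchy over $\Sigma_2^p$. In the 31 syntactic classes where classical reasoning is tractable but total priorities are NP-hard, the same difference between total and partial priorities appears one level lower.
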